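\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\vecp}{\bm{p}}
\newcommand{\vecq}{\bm{q}}
\newcommand{\vecd}{\bm{d}}
\newcommand{\vece}{\bm{e}}
\newcommand{\veceta}{\bm{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simplex}{\Delta^{K-1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Posterior Distortion of Focal Calibration Loss: A Proof by Comparing Two Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A loss used to learn probabilities should have its optimum near the true class posterior. Liang, Zheng, Zhang and Chen established this for \emph{Focal Calibration Loss} (FCL), the focal loss with exponent $\gamma$ plus $\lambda$ times the Brier score. With $K$ classes, they bound the distortion by $\sqrt{\log K/\lambda}$ in general. For interior posteriors and $\lambda$ above a posterior-dependent threshold, they obtain an $O(\sqrt K/\lambda)$ bound, and they identify the first-order term. We give a simpler proof of this result. Moving mass between two classes yields one scalar identity. Applied to the most overestimated and the most underestimated class, it bounds every coordinate of the distortion by $(1+\gamma)/(2\lambda)$. Averaged over classes, it gives the expansion. The minimizer never has to be confined to a region where the loss has bounded slope. The rate therefore holds for every posterior and every $\lambda>0$, and the expansion extends to the boundary of the simplex, a case that had been left open. The same identity also removes the factor $\sqrt K$ from the Euclidean bound.
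\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A system that acts on predicted probabilities inherits any bias in the loss used to learn them. Focal loss \cite{lin} has such a bias: its population minimizer selects the right class but generally reports the wrong probabilities \cite{charoen}. Liang et al.\ \cite{liang} counter this with a quadratic anchor. For a prediction $\vecq$ and a label $y$ with one-hot vector $\vece_y$, their objective is
\begin{equation}
\mathcal{L}_{\mathrm{FCL}}^{\gamma,\lambda}(\vecq,y)
=-(1-q_y)^\gamma\log q_y+\lambda\lVert\vecq-\vece_y\rVert_2^2 .
\label{eq:fcl}
\end{equation}
Their main result \cite[Theorems~5.4--5.6]{liang} describes the distance from a risk minimizer to the posterior in three parts: a global $\lambda^{-1/2}$ bound, an interior $\lambda^{-1}$ bound, and an exact first-order expansion.

The first part is a single comparison of two risk values. The difficulty lies in the second, because the slope of the focal loss is unbounded near zero. We show that the large slopes never need to be estimated. For an underestimated class, the focal derivative has a favorable sign and can be discarded. For an overestimated class, it is multiplied by a posterior probability smaller than the prediction, which cancels the singularity. This paper contributes the following.
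\begin{enumerate}
\item \textbf{A simpler proof.} One identity between two coordinates gives both the rate and the expansion. The rate uses only the vanishing of a derivative in one variable and the inequality $\log x\le x-1$.
\item \textbf{Fewer hypotheses.} The interiority assumption and the threshold on $\lambda$ are both dropped. The constant improves by a factor of at least four, and the remainder improves from $o(\lambda^{-1})$ to $O(\lambda^{-2})$.
\item \textbf{No dependence on the number of classes.} The squared calibration error is at most $(1+\gamma)^2/(4\lambda^2)$ for every distribution. An optional further step bounds the Euclidean distortion by $\max(1,\gamma)/(2\lambda)$.
\end{enumerate}

\section{Related work}
\label{sec:related}

\paragraph{Focal loss with a quadratic anchor}
The only earlier proof of the distortion result that we know is that of Liang et al.\ \cite{liang}. They describe it as having three stages: comparison with the posterior, an estimate in the smooth interior, and an expansion of the Karush--Kuhn--Tucker (KKT) conditions. We retain the comparison for the global bound and replace the other two stages by one identity.

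\paragraph{The minimizer of plain focal loss}
Charoenphakdee et al.\ \cite{charoen} recover the posterior from the focal minimizer, using the function written $-\psi$ below. Shah, Cardone and Dytso \cite{shah} bound that function by $1+\gamma$ (their Proposition~3), determine the support of the minimizer (Theorem~1), and describe which classes are overestimated (Theorem~2). Both papers concern $\lambda=0$. We use the bound $1+\gamma$ and include its proof.

\paragraph{Separable optimization on the simplex}
At an optimal allocation of a fixed resource, all activities in use have the same marginal cost. This classical principle is often called Gibbs' lemma; see the survey of Patriksson \cite{patriksson}. Our two-class identity is an instance of it, and we derive it directly.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Setting}
Fix $K\ge2$, $\gamma\ge0$ and $\lambda>0$, and let $\simplex$ be the probability simplex in $\mathbb{R}^K$. For a random input and label $(X,Y)$, the posterior has coordinates $\eta_k(X)=\Pr(Y=k\mid X)$. Except when discussing calibration, we consider one fixed posterior $\veceta\in\simplex$. Its entropy is $H(\veceta)=-\sum_k\eta_k\log\eta_k$, and $\eta_{\min}=\min_k\eta_k$.

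\paragraph{Calibration}
For a measurable predictor $\hat\vecp(X)\in\simplex$, let $\hat y(X)$ be the index of a largest coordinate, with ties broken measurably. Put $S=\hat p_{\hat y(X)}(X)$ and $Z=\mathbb{I}\{Y=\hat y(X)\}$. The squared calibration error is $\mathrm{Cal}_2^2(\hat\vecp)=\E[(S-\E[Z\mid S])^2]$.

\section{Focal Calibration Loss}
\label{sec:method}

\subsection{Conditional risk}
In the notation of \cite{liang}, let
\[
\phi_\gamma(u)=-(1-u)^\gamma\log u,\qquad
\Phi(\vecq)=\sum_k\eta_k\phi_\gamma(q_k)\ge0,
\]
where $\phi_\gamma(0)=+\infty$ and terms with $\eta_k=0$ are omitted. Expanding the square gives $\E_{Y\sim\veceta}\lVert\vecq-\vece_Y\rVert_2^2=\lVert\vecq-\veceta\rVert_2^2+1-\lVert\veceta\rVert_2^2$. Up to a constant, the conditional risk of \eqref{eq:fcl} is therefore
\begin{equation}
F(\vecq)=\lambda\lVert\vecq-\veceta\rVert_2^2+\Phi(\vecq).
\label{eq:F}
\end{equation}
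This function is lower semicontinuous on $\simplex$ and finite at $\veceta$, so it attains a finite minimum. We let $\vecq^*_\lambda$ denote an arbitrary minimizer.

\subsection{Slope of the focal term}
For $0<u<1$ set $\psi(u)=u\,\phi_\gamma'(u)$. The $\lambda^{-1}$ rate needs only the following estimate, which also appears in \cite{shah}.

\begin{lemma}[Slope bound]
\label{lem:slope}
For $0<u<1$ we have $0<-u\,\phi_\gamma'(u)\le1+\gamma$.
\end{lemma}

\section{Theoretical analysis}
\label{sec:theory}

What does optimality say about a single pair of classes? Core Result~1 answers this question. Core Result~2 recovers the main result of \cite{liang}, and Core Result~3 passes to calibration. Complete proofs are in Supplementary Section~S1, which follows the references and uses none of the cited results.

\subsection{Core Result 1: balance between two classes}

\begin{lemma}[Two-class identity]
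\label{lem:pair}
Write $\vecq=\vecq^*_\lambda$ and $\vecd=\vecq-\veceta$. Then $q_k>0$ whenever $\eta_k>0$. For distinct $i,j$ with $q_i,q_j>0$,
\begin{equation}
2\lambda(d_i-d_j)=\eta_j\phi_\gamma'(q_j)-\eta_i\phi_\gamma'(q_i).
\label{eq:pair}
\end{equation}
\end{lemma}

The identity is most useful when $d_i>0>d_j$. The first term on its right is negative, and $\eta_i<q_i$ in the second, so
\[
2\lambda(d_i-d_j)\le-q_i\phi_\gamma'(q_i)\le1+\gamma .
\]
This line takes the place of the interior estimate.

\subsection{Core Result 2: posterior distortion on the whole simplex}

The first statement is Theorem~5.4 of \cite{liang}, unchanged.

\begin{theorem}[Global bound]
\label{thm:global}
For all $\veceta\in\simplex$ and $\lambda>0$, each minimizer satisfies
\[
\lambda\lVert\vecq^*_\lambda-\veceta\rVert_2^2\le\Phi(\veceta)\le H(\veceta)\le\log K .
\]
\end{theorem}

The next two theorems do not depend on it.

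\begin{theorem}[Rate without a threshold]
\label{thm:rate}
For all $\veceta\in\simplex$ and $\lambda>0$, each minimizer satisfies
\[
\lVert\vecq^*_\lambda-\veceta\rVert_\infty\le\frac{1+\gamma}{2\lambda},
\qquad\text{and hence}\qquad
\lVert\vecq^*_\lambda-\veceta\rVert_2\le\frac{(1+\gamma)\sqrt K}{2\lambda}.
\]
\end{theorem}

Theorem~5.5 of \cite{liang} gives the Euclidean bound $2A_\gamma\sqrt K/\lambda$, where $A_\gamma=1+\gamma\max(1,2^{1-\gamma})$, provided that $\eta_{\min}>0$ and $\lambda\ge4\Phi(\veceta)/\eta_{\min}^2$. It follows from Theorem~\ref{thm:rate} because $A_\gamma\ge1+\gamma$.

\begin{theorem}[First-order expansion on every face]
\label{thm:expansion}
Fix $\veceta\in\simplex$ with support $I=\{k:\eta_k>0\}$. For every $\lambda>0$, each minimizer has support $I$, so it equals $\veceta$ if $|I|=1$. If $|I|\ge2$, put $\bar\psi=|I|^{-1}\sum_{j\in I}\psi(\eta_j)$. Then, for $k\in I$ and any choice of minimizers,
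\[
q^*_{\lambda,k}=\eta_k+\frac{\bar\psi-\psi(\eta_k)}{2\lambda}+O(\lambda^{-2})
\qquad(\lambda\to\infty).
\]
In particular,
\[
\lambda\lVert\vecq^*_\lambda-\veceta\rVert_\infty\longrightarrow
C(\veceta,\gamma):=\tfrac12\max_{k\in I}|\bar\psi-\psi(\eta_k)| .
\]
The distortion is thus $\Theta(1/\lambda)$ unless the values $\psi(\eta_k)$, $k\in I$, all coincide, in which case the first-order term is zero.
\end{theorem}

The case $|I|=K$ contains Theorem~5.6 of \cite{liang}. The case $|I|<K$ settles the boundary behavior listed there as unresolved.

These three theorems recover the original result in full. The following refinement is not needed for that purpose. It shows that the factor $\sqrt K$, regarded in \cite{liang} as a real dependence, can be removed.

\begin{proposition}[Dimension-free Euclidean bound]
\label{prop:free}
For all $K$, $\veceta\in\simplex$ and $\lambda>0$, each minimizer satisfies
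\[
\lVert\vecq^*_\lambda-\veceta\rVert_2\le\frac{\max(1,\gamma)}{2\lambda}.
\]
For each $0<\gamma\le1$, no smaller constant is valid for all $K$, $\veceta$ and $\lambda$.
\end{proposition}

\subsection{Core Result 3: calibration for every distribution}

\begin{corollary}[Calibration of a pointwise minimizer]
\label{cor:cal}
If $\hat\vecp(X)$ minimizes the conditional risk at $\veceta(X)$ almost surely, then
\[
\mathrm{Cal}_2^2(\hat\vecp)\le\frac{\E[\Phi(\veceta(X))]}{\lambda}\le\frac{\log K}{\lambda}
\qquad\text{and}\qquad
\mathrm{Cal}_2^2(\hat\vecp)\le\frac{(1+\gamma)^2}{4\lambda^2},
\]
where $\Phi$ is formed with the weights $\veceta(X)$.
\end{corollary}

This contains both parts of Corollary~5.8 of \cite{liang}. The second bound there is $4A_\gamma^2K/\lambda^2$, and it requires $\eta_{\min}(X)\ge\epsilon$ almost surely and $\lambda\ge4\log K/\epsilon^2$.

\subsection{What is borrowed, and what is added}

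\emph{Earlier work.} The form \eqref{eq:F}, Theorem~\ref{thm:global} with its proof, the interior first-order coefficient, and the passage from distortion to calibration come from \cite{liang}. Lemma~\ref{lem:slope} is in \cite{shah}, and Lemma~\ref{lem:pair} is a standard optimality condition \cite{patriksson}.

\emph{This paper.} The new step is to apply that condition to two classes with errors of opposite sign. This proves the rate directly and also determines the support. We have not seen Theorem~\ref{thm:rate}, the boundary expansion or Proposition~\ref{prop:free} elsewhere.

\section{Discussion}
\label{sec:discussion}

\paragraph{Where the proof is simpler}
The threshold $4\Phi(\veceta)/\eta_{\min}^2$ in \cite{liang} is exactly the value of $\lambda$ at which the global bound places the minimizer within $\eta_{\min}/2$ of $\veceta$. That route first localizes the minimizer, then estimates the loss in the interior to improve the rate, and then turns to the KKT conditions for the expansion. Here the first-order condition, which the expansion uses in either proof, also gives the rate. The localization, the interior estimate and the constant $A_\gamma$ are all eliminated, and no new tool is introduced in their place.

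\paragraph{What the argument uses}
The rate depends on the focal formula only through Lemma~\ref{lem:slope}. For any partial loss $\phi$ that is finite on $(0,1]$, infinite at $0$, and satisfies $0\le-u\phi'(u)\le B$ on $(0,1)$, the same proof bounds every coordinate of the distortion by $B/(2\lambda)$. Convexity and uniqueness play no role.

\section{Limitations}
\label{sec:limitations}

We do not shorten the proof of the global bound, which is already one comparison. Our account of the earlier proof rests on the statements and the proof outline in the main text of \cite{liang}; we did not have its supplementary derivations. The constant in the $O(\lambda^{-2})$ remainder is allowed to depend on $\veceta$ and $\gamma$. As in \cite{liang}, the results concern exact population minimizers and give no guarantee for a network trained on finite data.

\section{Conclusion}
\label{sec:conclusion}

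The $\lambda^{-1}$ rate and the exact bias of FCL both follow from one identity between two classes. Choosing the extreme pair gives the rate, and averaging gives the bias. Since the argument needs no lower bound on the class probabilities, it covers the entire simplex.

\begin{thebibliography}{9}

\bibitem{lin}
T.-Y. Lin, P. Goyal, R. Girshick, K. He, P. Doll\'ar, Focal loss for dense object detection, in: Proceedings of ICCV, 2017.

\bibitem{charoen}
N. Charoenphakdee, J. Vongkulbhisal, N. Chairatanakul, M. Sugiyama, On focal loss for class-posterior probability estimation: A theoretical perspective, in: Proceedings of CVPR, 2021. arXiv:2011.09172.

\bibitem{liang}
W. Liang, L. N. Zheng, W. E. Zhang, W. Chen, Focal Calibration Loss: Controlling posterior distortion in deep neural classifiers, arXiv:2410.18321.

\bibitem{shah}
J. Shah, M. Cardone, A. Dytso, Functional properties of the focal-entropy, in: Proceedings of AISTATS, 2026. arXiv:2603.02533.

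\bibitem{patriksson}
M. Patriksson, A survey on the continuous nonlinear resource allocation problem, European Journal of Operational Research 185 (2008) 1--46.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Supplementary material: proofs}

Throughout, $\vecq=\vecq^*_\lambda$ and $\vecd=\vecq-\veceta$, so $\sum_kd_k=0$.

\subsection{The main result}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Differentiation gives
\begin{equation}
-u\,\phi_\gamma'(u)=(1-u)^\gamma\bigl(1+\gamma\,r(u)\bigr),
\qquad r(u):=\frac{u\log(1/u)}{1-u},
\label{eq:slope}
\end{equation}
and $0<r(u)\le1$ because $0<\log(1/u)\le1/u-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Since $F(\vecq)$ is finite, $\eta_k>0$ forces $q_k>0$. If $i\ne j$ and $q_i,q_j>0$, both lie in $(0,1)$, so $\vecq+t(\vece_i-\vece_j)\in\simplex$ for small $|t|$. Along this line $F$ is differentiable and has a minimum at $t=0$. Its derivative there is
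\[
2\lambda(d_i-d_j)+\eta_i\phi_\gamma'(q_i)-\eta_j\phi_\gamma'(q_j)=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We have $\lambda\lVert\vecd\rVert_2^2\le F(\vecq)\le F(\veceta)=\Phi(\veceta)$. Moreover, $\Phi(\veceta)\le H(\veceta)$ because $(1-\eta_k)^\gamma\le1$, and $H(\veceta)\le\log K$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Suppose $\vecd\ne0$, and let $d_i$ and $d_j$ be its largest and smallest coordinates, so that $d_i>0>d_j$. Then $q_i>\eta_i\ge0$. Also $\eta_j>0$, and hence $q_j>0$. By \eqref{eq:pair} and Lemma~\ref{lem:slope},
\[
2\lambda\lVert\vecd\rVert_\infty
\le2\lambda(d_i-d_j)
\le-\eta_i\phi_\gamma'(q_i)
\le-q_i\phi_\gamma'(q_i)
\le1+\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
By Lemma~\ref{lem:pair}, $\vecq$ is positive on $I$. If $q_i>0=\eta_i$ for some $i$, choose $j$ with $d_j<0$. Then $j\in I$, and \eqref{eq:pair} has a positive left side and a negative right side, which is impossible. So $\vecq$ has support $I$, and $\sum_{j\in I}d_j=0$.

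Now let $|I|\ge2$ and $k\in I$. Take $i=k$ in \eqref{eq:pair} and average over $j\in I$, the case $j=k$ being trivial:
\begin{equation}
2\lambda d_k=\frac1{|I|}\sum_{j\in I}\eta_j\phi_\gamma'(q_j)-\eta_k\phi_\gamma'(q_k).
\label{eq:avg}
\end{equation}
For $j\in I$, Theorem~\ref{thm:rate} gives $q_j=\eta_j+O(1/\lambda)$, and $\phi_\gamma'$ is smooth near $\eta_j\in(0,1)$. Hence $\eta_j\phi_\gamma'(q_j)=\psi(\eta_j)+O(1/\lambda)$, and
\[
2\lambda d_k=\bar\psi-\psi(\eta_k)+O(1/\lambda).
\]
Taking the largest absolute value over $k\in I$ gives the remaining assertions.
\end{proof}

This completes the proof of the main result.

\subsection{The dimension-free bound and calibration}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Put $\Gamma=\max(1,\gamma)$. By \eqref{eq:slope},
\[
1+\psi(u)=\bigl[1-(1-u)^\gamma\bigr]-\bigl[\gamma(1-u)^\gamma r(u)\bigr].
\]
The first bracket lies in $[0,\Gamma u]$, since $(1-u)^\gamma\ge(1-u)^\Gamma\ge1-\Gamma u$ by Bernoulli's inequality. The second lies in $[0,\gamma\sqrt u]$, since $u=e^{-2s}$ gives $r(u)/\sqrt u=s/\sinh s\le1$. Therefore $|1+\psi(u)|\le\Gamma\sqrt u$.

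We may assume $|I|\ge2$. Multiply \eqref{eq:avg} by $d_k$ and sum over $k\in I$. Using $\sum_{k\in I}d_k=0$, $\eta_kd_k\le q_kd_k$ and $-\phi_\gamma'>0$, we obtain
\begin{align*}
2\lambda\lVert\vecd\rVert_2^2
&=-\sum_{k\in I}\eta_k\phi_\gamma'(q_k)\,d_k
\le-\sum_{k\in I}\psi(q_k)\,d_k\\
&=-\sum_{k\in I}\bigl(1+\psi(q_k)\bigr)d_k
\le\Gamma\sum_{k\in I}\sqrt{q_k}\,|d_k|
\le\Gamma\lVert\vecd\rVert_2 .
\end{align*}
The last step is the Cauchy--Schwarz inequality. This proves the bound.

For sharpness, let $0<\gamma\le1$ and $\veceta=(1-(K-1)\epsilon,\epsilon,\dots,\epsilon)$ with $0<\epsilon<1/K$. By \eqref{eq:slope}, the vector $(\psi(\eta_k))_k$ tends to $(0,-1,\dots,-1)$ as $\epsilon\to0$. Theorem~\ref{thm:expansion} then gives
\[
\lim_{\epsilon\to0}\,\lim_{\lambda\to\infty}2\lambda\lVert\vecd\rVert_2=\sqrt{1-1/K},
\]
which tends to $1=\Gamma$ as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
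Put $\vecd(X)=\hat\vecp(X)-\veceta(X)$. The confidence $S$ is a function of $X$, and $\E[Z\mid X]=\eta_{\hat y(X)}(X)$. Hence $S-\E[Z\mid S]=\E[d_{\hat y(X)}(X)\mid S]$. Conditional Jensen gives
\[
\mathrm{Cal}_2^2(\hat\vecp)\le\E\lVert\vecd(X)\rVert_\infty^2\le\E\lVert\vecd(X)\rVert_2^2 ,
\]
and Theorems~\ref{thm:global} and~\ref{thm:rate} apply at almost every $X$.
\end{proof}

\end{document}
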